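\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newcommand{\eps}{\varepsilon}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PH}{\mathsf{PH}}
\newcommand{\PS}{\mathsf{PSPACE}}
\newcommand{\LS}{\mathsf{LOGSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\begin{document}
\title{Complexity of Maximal Solutions in Decentralized Supervisory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In conjunctive decentralized supervisory control between prefix-closed regular bounds, the least solution is an infimal superlanguage and is implemented by finite automata. A designer usually wants a maximal solution instead. We study how hard it is to run the easiest maximal solution. For any fixed number of supervisors, every solvable problem has a maximal solution whose membership problem is decidable in polynomial space. If no cycle of the plant is invisible to a supervisor, the local control decisions are computable in polynomial space as well. Conversely, there is a single problem with two supervisors, nonerasing masks, and one controllable event, all of whose maximal solutions are PSPACE-hard under reductions with two polynomially bounded quantifiers. For plants without invisible cycles, maximally permissive supervisors deciding in polynomial time always exist if and only if $\PT=\PS$, and ones with polynomial-size circuits always exist if and only if $\PS\subseteq\Ppoly$. Logarithmic space is insufficient unconditionally.
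\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ecentralized} supervisory control asks several supervisors, each with a partial view of a plant, to keep its behavior between a required language $K$ and a legal language $E$~\cite{Cieslak,RW92}. In the conjunctive architecture, an event can occur unless some supervisor disables it. For prefix-closed bounds, the problem is solvable exactly if $E$ contains the infimal prefix-closed, controllable and co-observable superlanguage of $K$~\cite{RW92}. Kumar and Shayman~\cite{KS} expressed this language through infimal observable superlanguages, and Masopust~\cite{M} determined the worst-case state complexity of the latter to be $\Theta(2^n)$. The cost of the least permissive solution is thus well understood.

The solutions one would like to run are the maximal ones. Indeed, a motivation given in~\cite{M} for infimal superlanguages is their use in reaching optimal decentralized solutions. For one supervisor, Yin and Lafortune~\cite{YL} constructed a finite-state maximal solution. For several supervisors, Overkamp and van Schuppen~\cite{OS} characterized maximal solutions as strong Nash equilibria. Their procedure yields a Nash equilibrium if it halts, and it is not guaranteed to halt. Other constructions strengthen co-observability~\cite{CZW} or add communication~\cite{KM}, and so need not give a maximal solution of the original problem.

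Complexity results in this area mostly concern the existence of solutions. They include hardness in the size of the model~\cite{RudieWillems,RYL}, and undecidability for nonblocking control~\cite{Tripakis,Thistle} and for other fusion rules~\cite{Yin26}. We ask a different question. Suppose that a solution exists, that any maximal solution is acceptable, and that the supervisors may be arbitrary programs. How much computation does a control decision require, as a function of the length of the observation?

\paragraph*{Our contribution}
For any fixed number of supervisors, we show that every solvable problem has a maximal solution in $\PS$ (Theorem~\ref{thmUpper}). Its supervisors work in space polynomial in the length of their observations if no cycle of the plant is invisible to one of them. For other plants, they work in space polynomial in an upper bound on the number of past events, which must be supplied to them (Corollary~\ref{corSup}).

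We then construct one problem with two supervisors such that \emph{every} maximal solution, used as an oracle under two quantifiers, decides every language in $\PS$ (Theorem~\ref{thmLower}). The masks erase no event, so the supervisors even share a clock. Consequently, maximal solutions can always be found in the polynomial hierarchy if and only if that hierarchy equals $\PS$.

Finally, for plants without invisible cycles, maximally permissive supervision in polynomial time is always possible if and only if $\PT=\PS$. We prove the corresponding statement for circuits, and we rule out logarithmic space without any assumption (Theorem~\ref{thmTime}).

The obvious way to a maximal solution is to add one string at a time whenever the infimal superlanguage stays legal. This takes exponentially many dependent steps. Our upper bound groups them into polynomially many hypergraph problems, to which a parallel algorithm of Harris~\cite{Harris} applies. The difficulty of the lower bound is that every solution extends to a maximal one, so we cannot dictate which of two conflicting strings is kept. We instead arrange that the \emph{number} of kept strings is independent of these choices and evaluates a quantified formula.

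\section{Preliminaries}
We use standard notions of supervisory control~\cite{CL} and of computational complexity~\cite{AB}. The language generated by a deterministic finite automaton (DFA) $G$ is denoted by $L(G)$. A \emph{mask} is a map $P\colon\Sigma\to\Delta\cup\{\eps\}$ extended to a morphism on $\Sigma^*$. It is \emph{nonerasing} if it maps no event to $\eps$.

A \emph{problem} with $k$ supervisors consists of a DFA $G$ over $\Sigma$ (the plant), masks $P_i\colon\Sigma\to\Delta_i\cup\{\eps\}$ and sets $\Sigma_{c,i}\subseteq\Sigma$ for $1\le i\le k$, and DFAs generating nonempty prefix-closed languages $K\subseteq E\subseteq L(G)$. The problem is \emph{convergent} if, for every $i$, every cycle of $G$ contains an event not erased by $P_i$.

A \emph{supervisor} is a map $S_i\colon\Delta_i^*\to 2^{\Sigma_{c,i}}$. The \emph{closed-loop language} of $S_1,\dots,S_k$ consists of all $s\in L(G)$ such that $a\in S_i(P_i(t))$ whenever $ta$ is a prefix of $s$ and $a\in\Sigma_{c,i}$. A \emph{solution} is a closed-loop language $L$ with $K\subseteq L\subseteq E$. It is \emph{maximal} if no solution properly contains it, and its supervisors are then \emph{maximally permissive}. When we speak of the complexity of $S_i$, or use it as an oracle, we mean the set $\{(o,a)\mid a\in S_i(o)\}$.

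For a set $O$, the class $\Pi_2^{p}(O)$ consists of the languages $\{z\mid\forall x\,\exists y\ R(z,x,y)\}$, where $x$ and $y$ have polynomial length and $R$ is decidable in polynomial time with oracle $O$. The polynomial hierarchy is denoted by $\PH$.

In this paper, a \emph{transducer} is a nondeterministic finite automaton whose transitions are labeled by pairs of nonempty words and whose initial state is not accepting. It accepts a binary relation on words. It is \emph{synchronous} if all labels are pairs of letters.

A hypergraph has \emph{rank} at most $k$ if its edges are nonempty sets of at most $k$ vertices. A set of vertices is \emph{independent} if it contains no edge. Maximality always refers to inclusion.

\section{Known and Preliminary Results}
A \emph{decision} is a triple $(i,o,a)$ with $o\in\Delta_i^*$ and $a\in\Sigma_{c,i}$. We identify a tuple of supervisors with the set $D=\{(i,o,a)\mid a\in S_i(o)\}$. The decisions needed by a string $s$ are
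\[
  \dec(s)=\{(i,P_i(t),a)\mid ta\text{ is a prefix of }s,\ a\in\Sigma_{c,i}\},
\]
and $\dec(M)=\bigcup_{s\in M}\dec(s)$. The closed-loop language of $D$ is
\[
  L(D)=\{s\in L(G)\mid \dec(s)\subseteq D\}.
\]
We call $D$ \emph{safe} if $L(D)\subseteq E$. A subset of a safe set is safe. Since $\dec(s)$ is finite, the union of an increasing sequence of safe sets is safe.

The first part of the following lemma is the description of the infimal superlanguage from~\cite{RW92,KS} in this notation.

\begin{lem}\label{lemInf}
For $M\subseteq L(G)$, the least closed-loop language containing $M$ is $L(\dec(M))$. A solution $L$ is maximal if it contains every $s\in L(G)$ for which $\dec(L)\cup\dec(s)$ is safe.
\end{lem}
\begin{IEEEproof}
We have $M\subseteq L(D)$ if and only if $\dec(M)\subseteq D$, which gives the first claim. If a solution $L(D)$ contains $L$ and $s$, then $\dec(L)\cup\dec(s)\subseteq D$ is safe, and hence $s\in L$.
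\end{IEEEproof}

A decision $(i,o,a)$ belongs to $\dec(K)$ if and only if $a$ is defined in some state of the DFA for $K$ reachable by a string $t$ with $P_i(t)=o$. We call the set of these reachable states the \emph{estimate} after $o$. There may be exponentially many estimates~\cite{M}, but a single one is stored in linear space and updated in polynomial time.

We need the following result, due to Karp and Wigderson~\cite{KW} for graphs and to Harris~\cite{Harris} for every fixed rank.

\begin{fact}\label{factMIS}
For every fixed $k$, a maximal independent set of a hypergraph of rank at most $k$ can be computed by a deterministic parallel algorithm in polylogarithmic time with polynomially many processors. By the simulation of parallel time in sequential space~\cite{KR}, it can be computed in deterministic polylogarithmic space.\hfill\IEEEQEDopen
\end{fact}

Our lower bound starts from \emph{quantified subset sum}, the problem of deciding statements
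\begin{equation}\label{eqQSS}
  \Phi=Q_1b_1\cdots Q_db_d:\ w_1b_1+\dots+w_db_d=g,
\end{equation}
where $Q_i\in\{\exists,\forall\}$, $b_i\in\{0,1\}$, and $w_i$ and $g$ are nonnegative integers in binary, with some $w_i>0$. Its hardness is known~\cite{Travers}. We recall the argument for this form.

\begin{lem}\label{lemQSS}
Quantified subset sum is $\PS$-hard.
\end{lem}
\begin{IEEEproof}
Take a quantified 3-CNF formula and assign one decimal position to each clause. Let $w_{i,\beta}$ have digit 1 at the clauses satisfied by $b_i=\beta$, and digit 0 elsewhere. For each clause, add two innermost existential variables with $w_{i,0}=0$ and with $w_{i,1}$ having a single digit 1 at that clause. No carries occur, so the formula keeps its truth value if its matrix is replaced by $\sum_i w_{i,b_i}=33\cdots3$. Exchange the two values of $b_i$ where necessary to get $w_{i,1}\ge w_{i,0}$. Then put $w_i=w_{i,1}-w_{i,0}$ and $g=33\cdots3-\sum_i w_{i,0}\ge0$.
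\end{IEEEproof}

We describe our plants by relations between the observations of two supervisors, as is common in undecidability proofs~\cite{Tripakis,Thistle}. Let $R_+$ and $R_-$ be relations on words. A set $I\subseteq R_+$ is \emph{compatible} if $(x,y')\notin R_-$ for all $(x,y),(x',y')\in I$. The two pairs may be equal.

\begin{lem}\label{lemPlant}
Let $R_+$ and $R_-$ be accepted by transducers. There is a solvable convergent problem with two supervisors, $K=\{\eps\}$, and $\Sigma_{c,1}=\Sigma_{c,2}=\{c\}$ with the following property. If $S_1,S_2$ are maximally permissive and $X_i=\{o\mid c\in S_i(o)\}$, then
\begin{enumerate}
\item $(X_1\times X_2)\cap R_-=\emptyset$, and
\item $(X_1\times X_2)\cap R_+$ is a maximal compatible set.
\end{enumerate}
If the transducers are synchronous, the masks are nonerasing.
\end{lem}
\begin{IEEEproof}
We may assume that the transducers share their initial state and no other state, and that no transition enters this state. Replace every transition labeled $(x,y)$ by a path of $\max(|x|,|y|)$ fresh events. Define the masks so that $P_1$ maps the path to $x$ and $P_2$ maps it to $y$. Add a $c$-transition from every accepting state to a new state without outgoing transitions, and put $P_1(c)=P_2(c)=c$. This gives a DFA $G$, and the problem is convergent. The language $E$ is $L(G)$ without the strings in which $c$ follows a run of the transducer for $R_-$.

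The closed-loop language of any two supervisors consists of all strings of $L(G)$ without $c$, and of all $uc\in L(G)$ with $(P_1(u),P_2(u))\in X_1\times X_2$. It is a solution if and only if 1) holds. In particular, solutions exist. For a solution, the set $I=(X_1\times X_2)\cap R_+$ is compatible, and one solution contains another if and only if the same holds for their sets $I$.

If $I'$ is compatible, then its two projections, taken as $X_1$ and $X_2$, define a solution whose set contains $I'$. Hence the set $I$ of a maximal solution is a maximal compatible set.
\end{IEEEproof}

\section{Space Complexity}
We first construct a maximal solution that can be decided in polynomial space, and then prove a matching lower bound.

The \emph{type} of a string $ta$, where $a\in\Sigma$, is the tuple
\[
  (|ta|,\ |P_1(t)|,\dots,|P_k(t)|,\ a).
\]
We order the types lexicographically, so that shorter strings come first. Strings of length at most $n$ have at most $|\Sigma|\,n^{k+1}$ types. Algorithm~\ref{alg} has one stage for each type. It runs forever, but we shall see that membership of a string in its result is settled at the stage of the type of that string.

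\begin{algorithm}[t]
\caption{Construction of a maximal solution}
\label{alg}
\begin{algorithmic}[1]
\Require a solvable problem with $k$ supervisors
\State $D\gets\dec(K)$
\For{each type $\tau$, in increasing order}
\State $V\gets\{ta\in L(G)\mid ta\text{ has type }\tau,\ t\in L(D)\}$
\State $\mathcal F\gets\{F\subseteq V\mid |F|\le k,\ D\cup\dec(F)\text{ is not safe}\}$
\State\label{stepMIS} $I_\tau\gets$ a maximal independent set of $(V,\mathcal F)$
\State $D\gets D\cup\dec(I_\tau)$
\EndFor
\end{algorithmic}
\end{algorithm}

In Step~\ref{stepMIS}, the vertices and edges are listed lexicographically and passed to the algorithm of Fact~\ref{factMIS}. Thus $I_\tau$ depends only on the problem and on $\tau$. The next lemma shows that, within one type, all conflicts are caused by at most $k$ strings.

\begin{lem}\label{lemRank}
Suppose that $D$ is safe at the beginning of a stage. A set $I\subseteq V$ is independent in $(V,\mathcal F)$ if and only if $D\cup\dec(I)$ is safe.
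\end{lem}
\begin{IEEEproof}
If $D\cup\dec(I)$ is safe, so are its subsets, and hence $I$ contains no edge.

Otherwise, let $u\in L(D\cup\dec(I))\setminus E$, and let $\tau=(n,n_1,\dots,n_k,a)$. For $ta\in V$ we have $\dec(t)\subseteq D$. Therefore, every decision in $\dec(I)\setminus D$ is of the form $(i,o,a)$ with $|o|=n_i$. If such a decision belongs to $\dec(u)$, then $o$ is the prefix of $P_i(u)$ of length $n_i$. Thus $\dec(u)\setminus D$ contains at most one decision for each $i$. For each of them, choose a string of $I$ that needs it. The chosen strings form a set $F\subseteq I$ with $|F|\le k$ and $u\in L(D\cup\dec(F))$. Hence $F$ is an edge.
\end{IEEEproof}

\begin{thm}[Upper bound]\label{thmUpper}
Fix $k$. Every solvable problem with $k$ supervisors has a maximal solution $L^*$ such that $s\in L^*$ can be decided, from the problem and $s$, in space polynomial in $|s|$ and in the size of the problem.
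\end{thm}
\begin{IEEEproof}
Since the problem is solvable, $\dec(K)$ is safe by Lemma~\ref{lemInf}. By Lemma~\ref{lemRank}, all sets $D$ in Algorithm~\ref{alg} are safe, and so is their union $D^*$. Hence $L^*=L(D^*)$ is a solution. It contains $K$ and every $I_\tau$, which gives $\dec(L^*)=D^*$.

Call $s\in L(G)$ \emph{admissible} if $D^*\cup\dec(s)$ is safe. We prove by induction on the length that an admissible string $ta$ of type $\tau$ belongs to $I_\tau$. The prefix $t$ is admissible, so it is empty or was selected at an earlier stage. Hence $ta\in V$ at stage $\tau$. The set $D\cup\dec(I_\tau\cup\{ta\})$ is contained in $D^*\cup\dec(ta)$ and is therefore safe. By Lemma~\ref{lemRank}, $I_\tau\cup\{ta\}$ is independent, and maximality of $I_\tau$ gives $ta\in I_\tau$.

It follows from Lemma~\ref{lemInf} that $L^*$ is maximal. Moreover, all strings of $L^*$ are admissible. Thus a nonempty string of type $\tau$ belongs to $L^*$ if and only if it belongs to $I_\tau$.

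We now bound the space. Let $n=|s|$, and let $\nu$ be $n$ plus the size of the problem. Only the first $|\Sigma|\,n^{k+1}$ stages can matter. Represent the strings selected so far by a table with one bit for each string of length at most $n$. The table has length $2^{\nu^{O(1)}}$. We claim that one stage, reading this table as input and writing the next one as output, uses work space $\nu^{O(1)}$.

To test whether $D\cup\dec(F)$ is not safe, guess a string $u\in L(G)$ event by event. Store the current states of the DFAs for $G$ and $E$. For each $i$, store the estimate after $P_i(u)$, and also $P_i(u)$ itself as long as it is shorter than $n$. Before appending an event, check that every decision it needs is available. Membership in $\dec(K)$ is read from the estimate. All other decisions of $D\cup\dec(F)$ have observations shorter than $n$, and are found by scanning the table and $F$. Accept when $u$ leaves $E$. This takes nondeterministic space $\nu^{O(1)}$ however long $u$ is, and hence deterministic space $\nu^{O(1)}$ by Savitch's theorem. Membership in $V$ is tested in the same way.

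The hypergraph $(V,\mathcal F)$ can thus be written in work space $\nu^{O(1)}$. Its size is $2^{\nu^{O(1)}}$, so Step~\ref{stepMIS} takes space $\nu^{O(1)}$ by Fact~\ref{factMIS}, with the bits of the hypergraph recomputed when needed. This proves the claim, with a polynomial that does not depend on the stage.

Finally, we do not store any table. Whenever a stage needs a bit of its input, it runs the preceding stage until that bit is produced. The depth of this recursion is at most $|\Sigma|\,n^{k+1}$, and each level uses space $\nu^{O(1)}$.
\end{IEEEproof}

A supervisor does not know the current string, so it cannot use the membership test directly. For an integer $N$, define
\[
 S_i^N(o)=\{a\in\Sigma_{c,i}\mid \exists t:\ |t|\le N,\ P_i(t)=o,\ ta\in L^*\}.
\]

\begin{cor}\label{corSup}
Under the assumptions of Theorem~\ref{thmUpper}, $S_i^N(o)$ is computable in space polynomial in $N+|o|$ and in the size of the problem. If every supervisor always applies $S_i^N$ with some $N$ not less than the number of past events, the closed-loop language is $L^*$. In particular, every solvable convergent problem has maximally permissive supervisors in $\PS$.
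\end{cor}
\begin{IEEEproof}
To compute $S_i^N(o)$, enumerate all $t$ with $|t|\le N$. If the current string is $t$ and $ta\in L^*$, then $t$ itself shows that no supervisor disables $a$. Conversely, all issued decisions lie in $\dec(L^*)=D^*$, so no string outside $L^*$ is generated. If the problem is convergent and $G$ has $q$ states, then $|t|\le q(|P_i(t)|+1)$ for all $t\in L(G)$. Supervisor $i$ can then take $N=q(|o|+1)$.
\end{IEEEproof}

We turn to the lower bound. Consider a finite rooted tree with all leaves at depth $h$, and positive integers $m_0,\dots,m_h$, called \emph{capacities}, with $m_h=1$. A leaf has value 1, and a node $v$ at depth $j<h$ has value
\[
  \val(v)=\min\Bigl(m_j,\ \sum_{v'\text{ child of }v}\val(v')\Bigr).
\]
A \emph{route} is a path from the root to a leaf together with a \emph{slot} $\sigma_j\in\{0,\dots,m_j-1\}$ for every depth $j$. Two different routes \emph{clash} if, for some $j$, they have the same node at depth $j$ and the same slot $\sigma_j$. The following lemma is a form of the fact that all bases of a laminar matroid~\cite{FO} have the same size.

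\begin{lem}\label{lemRoutes}
Every maximal set of pairwise nonclashing routes has exactly $\val(\mathrm{root})$ elements.
\end{lem}
\begin{IEEEproof}
Let $\ell(v)$ be the number of routes of the set that pass through $v$. Induction from the leaves gives $\ell(v)\le\val(v)$. Suppose that $\ell(v)<\val(v)$. Then some slot is unused at $v$. If $v$ is not a leaf, then also $\ell(v')<\val(v')$ for some child $v'$, because $\ell(v)$ is the sum of $\ell$ over the children. A strict inequality at the root therefore gives a path to a leaf with an unused slot at every node. This is a route that can be added, a contradiction.
\end{IEEEproof}

We now make the value of the root evaluate a formula. A true statement is represented by a node that is full, and a false one by a node that lacks exactly one unit.

\begin{lem}\label{lemTree}
For $\Phi$ as in~\eqref{eqQSS}, there is a tree $T_\Phi$ of depth $2d+2$, with capacities computable in polynomial time, whose root has value $m_0$ if $\Phi$ is true and $m_0-1$ otherwise.
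\end{lem}
\begin{IEEEproof}
Let $W=w_1+\dots+w_d$. The capacities are
\begin{align*}
 m_{2d+2}&=1, & m_{2d+1}&=2W^2+1,\\
 m_{2d}&=(W+1)\,m_{2d+1},\\
 m_{2i-1}&=2m_{2i}-1, & m_{2i-2}&=2m_{2i-1},
\end{align*}
for $i=d,\dots,1$. They have polynomially many bits.

\emph{Depths $0$ to $2d$.} This part is a complete binary tree. For $b\in\{0,1\}^i$, let $\Phi_b$ be $\Phi$ with its first $i$ variables fixed to $b$. A node at depth $2i$ carries an assignment $b\in\{0,1\}^i$ and a sign. It stands for $\Phi_b$ if the sign is positive and for $\neg\Phi_b$ otherwise. The root stands for $\Phi$.

For $i<d$, the statement of such a node is equivalent to $\Psi_0\wedge\Psi_1$ or to $\Psi_0\vee\Psi_1$, where $\Psi_\beta$ is $\Phi_{b\beta}$ with the same sign. The connective is determined by the sign and by $Q_{i+1}$. We expand the node by the appropriate identity
\begin{align*}
 \Psi_0\wedge\Psi_1&=(\Psi_0\vee\Psi_0)\wedge(\neg\Psi_0\vee\Psi_1),\\
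 \Psi_0\vee\Psi_1&=(\Psi_0\vee\Psi_1)\wedge(\neg\Psi_0\vee\Psi_0).
\end{align*}
Its two children stand for the two brackets, and its four grandchildren for the four disjuncts, see Fig.~\ref{fig}. In both identities, at least one bracket is true, because one contains $\Psi_0$ and the other $\neg\Psi_0$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={font=\small}]
\node (r) at (0,2) {$\wedge$};
\node (a) at (-1.2,1) {$\vee$};
\node (b) at (1.2,1) {$\vee$};
\node (a0) at (-1.8,0) {$\Psi_0$};
\node (a1) at (-0.6,0) {$\Psi_0$};
\node (b0) at (0.6,0) {$\neg\Psi_0$};
\node (b1) at (1.8,0) {$\Psi_1$};
\draw (r)--(a) (r)--(b) (a)--(a0) (a)--(a1) (b)--(b0) (b)--(b1);
\node at (3.6,2) {$4m-2$};
\node at (3.6,1) {$2m-1$};
\node at (3.6,0) {$m$};
\end{tikzpicture}
\caption{The expansion of $\Psi_0\wedge\Psi_1$, with capacities on the right}
\label{fig}
\end{figure}

\emph{Depths $2d+1$ and $2d+2$.} Let $u$ be a node at depth $2d$ with assignment $b$, and let $f=\sum_i w_ib_i$. Its statement is $f=g$ or $f\ne g$, according to its sign. The children of $u$ are the pairs $(u,r)$ with $0\le r\le W$. We say that $r$ \emph{supports} $u$ if the sign is positive and $r=g$, or the sign is negative and $r\neq g$. Thus the statement of $u$ is true if and only if $f$ supports $u$.

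For the node $(u,r)$, we color $2W$ points as follows:
\begin{itemize}
\item point $(i,j)$, for $1\le i\le d$ and $0\le j<w_i$, has color $b_i$;
\item point $(d+1,j)$, for $0\le j<W$, has color 1 if $j\ge r$ and color 0 otherwise.
\end{itemize}
The children of $(u,r)$ are leaves. There is one for every ordered pair of equally colored, possibly identical, points. There is one \emph{extra} leaf if $r$ supports $u$.

\emph{Values.} The two colors have $W+f-r$ and $W-f+r$ points. The number of pairs is therefore
\[
  (W+f-r)^2+(W-f+r)^2=2W^2+2(f-r)^2.
\]
Hence $(u,r)$ has value $2W^2$ if $r=f$ and $r$ does not support $u$, and value $2W^2+1$ in all other cases. Since $0\le f\le W$, the node $u$ has value $m_{2d}$ if its statement is true and $m_{2d}-1$ otherwise.

This property passes upwards. If the children of a disjunction have capacity $m$, their values add up to $2m-2$ when both are false and to at least $2m-1$ otherwise. The disjunction has capacity $2m-1$. If the children of a conjunction have capacity $m'$, their values add up to $2m'$ when both are true and to $2m'-1$ otherwise, since they are never both false. The conjunction has capacity $2m'$. The claim for the root follows by induction.
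\end{IEEEproof}

The tree is exponentially large, but its routes and clashes are recognized by automata that do not depend on $\Phi$. This is the purpose of the colored points: the automata never have to add the weights.

\begin{lem}\label{lemGraph}
There is an undirected graph $H$ without loops, with a regular vertex set and with an edge relation accepted by a synchronous transducer, such that $\PS\subseteq\Pi_2^p(J)$ for every maximal independent set $J$ of $H$.
\end{lem}
\begin{IEEEproof}
We encode a route of $T_\Phi$ by a word of $d+1$ blocks with marked boundaries. The length of each block is the number of bits of $\max(m_0,g)$. A block holds a constant number of flags and binary numbers on parallel tracks.

The \emph{public} tracks depend only on $\Phi$. In block $i\le d$ they hold $Q_i$, $w_i$, $m_{2i-2}$ and $m_{2i-1}$. In block $d+1$ they hold $W$, $g$, $m_{2d}$ and $m_{2d+1}$.

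The other tracks describe the route. In block $i\le d$ they hold the two bits that choose the nodes at depths $2i-1$ and $2i$, and the slots $\sigma_{2i-2}$ and $\sigma_{2i-1}$. In block $d+1$ they hold $r$, $\sigma_{2d}$ and $\sigma_{2d+1}$. Two further tracks name the two points of the leaf. A point $(i,j)$ is written as the number $j$ in block $i$, with blanks in all other blocks. For the extra leaf, both tracks are blank. Every route has exactly one code.

Suppose that the public tracks of a word are those of some $\Phi$. A DFA can then check whether the word is a code. All required comparisons take place between parallel tracks of one block: a slot with its capacity, $r$ with $W$ and $g$, and the number $j$ of a point with $w_i$, or with $W$ and $r$. The bit $b_i$ and the next sign are determined by the current sign, $Q_i$, and the two choice bits of block $i$. Between blocks, the DFA remembers only the sign, which of the two points it has met, and their colors. We fix such a DFA and take its language as the vertex set of $H$. Its behavior on words with other public tracks is irrelevant.

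Two different vertices are adjacent if their public tracks are identical and one of the following holds:
\begin{enumerate}
\item for some $j\le 2d+1$, they agree on the slot $\sigma_j$ and on all choices down to depth $j$;
\item they agree on all choice bits, on $r$, and on both point tracks.
\end{enumerate}
In 1), the relevant choices are all those in earlier blocks and, for odd $j$, the first choice bit or the number $r$ in the block of $\sigma_j$. A synchronous transducer can guess $\sigma_j$ and check this. It can also check 2), which expresses a clash at a leaf.

The vertices with the public tracks of $\Phi$ form a union of components of $H$, and they induce the clash graph of $T_\Phi$. A maximal independent set $J$ thus contains a maximal set of pairwise nonclashing routes of $T_\Phi$. These routes have different slots at the root. By Lemmas~\ref{lemRoutes} and~\ref{lemTree}, $\Phi$ is true if and only if
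\[
 \forall\sigma<m_0\ \ \exists v\in J:\ v\text{ encodes a route of }T_\Phi\text{ with }\sigma_0=\sigma.
\]
Both $\sigma$ and $v$ have polynomial length, and the last condition is decidable in polynomial time. Lemma~\ref{lemQSS} completes the proof.
\end{IEEEproof}

\begin{thm}[Lower bound]\label{thmLower}
There is a solvable problem with two supervisors, nonerasing masks, one controllable event, and $K=\{\eps\}$ with the following property. If $S_1,S_2$ are maximally permissive supervisors with closed-loop language $L$, then $\PS\subseteq\Pi_2^p(O)$ for each $O\in\{L,S_1,S_2\}$.
\end{thm}
\begin{IEEEproof}
Apply Lemma~\ref{lemPlant} to $R_+=\{(v,v)\mid v\text{ is a vertex of }H\}$ and to the edge relation $R_-$ of $H$. Compatible sets correspond to independent sets. Hence the set $J$ of vertices in $X_1\cap X_2$ is a maximal independent set.

A vertex $v\notin J$ has a neighbor $v'\in J$. Both $(v,v')$ and $(v',v)$ belong to $R_-$, so $v\notin X_1$ and $v\notin X_2$. Thus a vertex $v$ belongs to $J$ if and only if $c\in S_1(v)$, and also if and only if $c\in S_2(v)$. It is also equivalent to $uc\in L$, where $u$ spells an accepting run of the transducer for $R_+$ on $(v,v)$. Each of the three oracles therefore decides $J$ in polynomial time, and Lemma~\ref{lemGraph} applies.
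\end{IEEEproof}

The two theorems together give an exact statement.

\begin{cor}\label{corPH}
Every solvable problem has a maximal solution in $\PH$ if and only if $\PH=\PS$. The same holds if only problems with two supervisors and nonerasing masks are considered.\hfill\IEEEQEDclosed
\end{cor}

The reduction in Lemma~\ref{lemGraph} is the same for all $J$. Such a reduction cannot make do with one quantifier unless $\NP=\PS$. To see this, suppose that a nondeterministic polynomial-time oracle machine accepts the same language with every maximal independent set of $H$. Guess an accepting run, the oracle answers, and a neighbor of every vertex that receives the answer ``no''. Check that these neighbors and the words that receive the answer ``yes'' form an independent set of $H$. Such a set extends to a maximal one that gives the guessed answers. Hence the language is in $\NP$.

\section{Time Complexity}
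By Theorem~\ref{thmLower}, polynomial-time supervisors would imply $\PH=\PS$. To obtain $\PT=\PS$, we add a second component that forces a supervisor to solve satisfiability. Its masks erase some events, but the problem remains convergent. The difference between the lengths of the two observations serves as a counter, a device that goes back to Ibarra's work on transducers~\cite{Ibarra}.

\begin{lem}\label{lemSel}
There are relations $R_+$ and $R_-$ accepted by transducers with the following property. Let $\varphi_0,\varphi_1$ be CNF formulas over the same variables and with the same number of clauses, at least three. A word $x_1$ can be computed from them in logarithmic space such that, for all $X_1,X_2$ satisfying 1) and 2) of Lemma~\ref{lemPlant}, if at least one of the formulas is satisfiable, then
\begin{itemize}
\item $x_1\in X_1$ implies that $\varphi_1$ is satisfiable, and
\item $x_1\notin X_1$ implies that $\varphi_0$ is satisfiable.
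\end{itemize}
\end{lem}
\begin{IEEEproof}
A \emph{cell} is a letter consisting of two subsets of $\{+,-\}$ and a private bit. A \emph{row} is a nonempty word of cells followed by $\#$, and the private symbol of $\#$ is $\#$. A row describes a clause of $\varphi_0$, a clause of $\varphi_1$, and an assignment. Its $i$th cell gives the signs with which the $i$th variable occurs in the two clauses, and the value of that variable.

A \emph{sheet} is a bit $\beta$ followed by at least three rows, such that in every row the assignment satisfies the clause of $\varphi_\beta$. Sheets form a regular language. A sheet is \emph{consistent} if all its rows have the same word of private symbols. Let $\pi$ be the morphism that removes the private bit from each cell and writes every letter twice. We put
\[
  R_+=\{(\pi(y),y)\mid y\text{ is a sheet}\}
\]
and $R_-=R_1\cup R_2$. The relation $R_1$ consists of the pairs $(\pi(\bar y),y)$, where $y$ is a sheet and $\bar y$ is $y$ with its leading bit flipped. The relation $R_2$ consists of the pairs
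\[
  (\pi(y_1z'y_2),\ y_1zy_2)
\]
such that $y_1zy_2$ is a sheet, $z$ consists of two of its consecutive rows, $z'$ consists of any two rows, and
\begin{equation}\label{eqLag}
  |\pi(z')|=2|z|+i-i'
\end{equation}
for some position $i$ of the first row of $z$ and some position $i'$ of its second row that carry different private symbols.

Transducers for $R_+$ and $R_1$ are immediate. A transducer for $R_2$ normally reads two letters of the first word for each letter of the second. It guesses $z$, $i$ and $i'$. It reads three letters instead of two for each of the first $i$ letters of the first row of $z$, and one letter for each of the first $i'$ letters of the second row. This enforces~\eqref{eqLag}. The remaining conditions are checked by its finite control.

If a sheet $y$ is not consistent, two consecutive rows have different private symbols at a common position. Taking $z'=z$ and $i'=i$ shows that $(\pi(y),y)\in R_2$. Hence compatible sets contain only consistent sheets.

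Let $y'$ and $y$ be consistent, and suppose that $(\pi(y'),y)\in R_2$. At least one row of $y$ lies outside $z$, and $\pi$ preserves row boundaries. The rows of $y'$ and $y$ therefore have the same length, so $|z'|=|z|$. By~\eqref{eqLag}, $i=i'$, which contradicts the consistency of $y$. Thus consistent sheets conflict only through $R_1$.

For $\beta\in\{0,1\}$, let $x_\beta$ be the image under $\pi$ of the word with leading bit $\beta$ whose rows list the clauses of $\varphi_0$ and $\varphi_1$, with arbitrary private bits. The consistent sheets with image $x_\beta$ correspond to the satisfying assignments of $\varphi_\beta$. Among consistent sheets, they conflict exactly with those whose image is $x_{1-\beta}$.

If one of the formulas is satisfiable, the maximal compatible set $(X_1\times X_2)\cap R_+$ contains a pair $(x_\beta,y)$ for some $\beta$, since otherwise one could be added. Then $\varphi_\beta$ is satisfiable and $x_\beta\in X_1$. Moreover, $y\in X_2$ and $(x_{1-\beta},y)\in R_1$, so $x_{1-\beta}\notin X_1$. Hence $x_1\in X_1$ if and only if $\beta=1$.
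\end{IEEEproof}

\begin{thm}\label{thmTime}
The following statements hold.
\begin{enumerate}
\item Every solvable convergent problem has maximally permissive supervisors in $\PT$ if and only if $\PT=\PS$.
\item Every solvable convergent problem has maximally permissive supervisors in $\Ppoly$ if and only if $\PS\subseteq\Ppoly$.
\item Some solvable convergent problem has no maximally permissive supervisors in $\LS$.
\end{enumerate}
One problem, with two supervisors and one controllable event, witnesses 3) and the ``only if'' parts of 1) and 2).
\end{thm}
\begin{IEEEproof}
The ``if'' parts follow from Corollary~\ref{corSup}.

Write the relations of Theorem~\ref{thmLower} and of Lemma~\ref{lemSel} over disjoint alphabets, take their unions, and apply Lemma~\ref{lemPlant}. No pair of $R_-$ mixes the two alphabets. Hence a maximal compatible set restricts to a maximal compatible set in each part. For maximally permissive $S_1,S_2$, the conclusion of Lemma~\ref{lemSel} therefore holds, and
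\begin{equation}\label{eqHard}
  \PS\subseteq\Pi_2^p(S_1).
\end{equation}

Satisfiability is decidable in polynomial time with oracle $S_1$, by Selman's argument for selective sets~\cite{Selman}. Given a CNF formula $\varphi$ with at least two clauses, go through its variables $b$ one by one. Apply Lemma~\ref{lemSel} to $\varphi_0=\varphi\wedge\neg b$ and $\varphi_1=\varphi\wedge b$, and replace $\varphi$ by the formula indicated by $S_1$. This preserves satisfiability. The original formula is thus satisfiable if and only if the resulting assignment satisfies it.

If $S_1\in\PT$, then $\PT=\NP$, hence $\PT=\PH$, and~\eqref{eqHard} gives $\PT=\PS$.

If $S_1\in\Ppoly$, then $\NP\subseteq\Ppoly$, and hence $\Pi_2^p\subseteq\Ppoly$. Taking the circuits for $S_1$ as advice in~\eqref{eqHard}, we obtain $\PS\subseteq\Pi_2^p/\mathsf{poly}\subseteq\Ppoly$.

Finally, suppose that $S_1\in\LS$. Then $\PT=\PS$ as above. Given a Boolean circuit and its input, let $\varphi_\beta$ state that all gates are evaluated correctly and that the output is $\beta$. These formulas can be written in logarithmic space, and exactly one of them is satisfiable. By Lemma~\ref{lemSel}, one query to $S_1$ determines the output. Circuit evaluation is $\PT$-complete, so $\LS=\PT=\PS$. This contradicts the space hierarchy theorem.
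\end{IEEEproof}

\section{Conclusion}
For a fixed problem, the infimal solution is run by finite automata, however large they are. Asking for a maximal solution raises the cost to polynomial space in the length of the run. This much suffices for the closed-loop language with any fixed number of supervisors, and for the supervisors themselves if the problem is convergent. With two supervisors, it is already necessary in the sense of Theorems~\ref{thmLower} and~\ref{thmTime}. Since these bounds concern one fixed plant and all its maximal solutions, offline computation does not help: unless $\PS\subseteq\Ppoly$, safe supervisors with polynomial-size circuits are never maximally permissive for the plant of Theorem~\ref{thmTime}.

The degree of the polynomial in Theorem~\ref{thmUpper} depends on the number of supervisors, and we do not know whether this can be avoided. For problems that are not convergent, we have not bounded the complexity of supervisors that lack a bound on the number of past events. For nonerasing masks, we showed that polynomial-time supervision implies $\PH=\PS$, and we leave open whether it implies $\PT=\PS$.

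\begin{thebibliography}{99}
\bibitem{Cieslak} R.~Cieslak, C.~Desclaux, A.~S. Fawaz, and P.~Varaiya, ``Supervisory control of discrete-event processes with partial observations,'' \emph{IEEE Trans. Autom. Control}, vol.~33, no.~3, 1988.

\bibitem{RW92} K.~Rudie and W.~M. Wonham, ``Think globally, act locally: Decentralized supervisory control,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~11, 1992.

\bibitem{KS} R.~Kumar and M.~A. Shayman, ``Formulae relating controllability, observability, and co-observability,'' \emph{Automatica}, vol.~34, no.~2, 1998.

\bibitem{M} T.~Masopust, ``Complexity of infimal observable superlanguages,'' arXiv:1703.05016, 2017.

\bibitem{YL} X.~Yin and S.~Lafortune, ``Synthesis of maximally-permissive supervisors for the range control problem,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, 2017.

\bibitem{OS} A.~Overkamp and J.~H. van Schuppen, ``Maximal solutions in decentralized supervisory control,'' \emph{SIAM J. Control Optim.}, vol.~39, no.~2, pp.~492--511, 2000.

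\bibitem{CZW} K.~Cai, R.~Zhang, and W.~M. Wonham, ``Relative coobservability in decentralized supervisory control of discrete-event systems,'' arXiv:1604.03267, 2016.

\bibitem{KM} J.~Komenda and T.~Masopust, ``Computation of controllable and coobservable sublanguages in decentralized supervisory control via communication,'' arXiv:1512.03267, 2015.

\bibitem{RudieWillems} K.~Rudie and J.~C. Willems, ``The computational complexity of decentralized discrete-event control problems,'' \emph{IEEE Trans. Autom. Control}, vol.~40, no.~7, 1995.

\bibitem{RYL} K.~Rohloff, T.-S. Yoo, and S.~Lafortune, ``Deciding co-observability is PSPACE-complete,'' \emph{IEEE Trans. Autom. Control}, vol.~48, no.~11, 2003.

\bibitem{Tripakis} S.~Tripakis, ``Undecidable problems of decentralized observation and control on regular languages,'' \emph{Inform. Process. Lett.}, vol.~90, no.~1, 2004.

\bibitem{Thistle} J.~G. Thistle, ``Undecidability in decentralized supervision,'' \emph{Systems Control Lett.}, vol.~54, no.~5, 2005.

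\bibitem{Yin26} X.~Yin, ``Decentralized decision-making for finite-state systems over finite alphabets is undecidable,'' arXiv:2606.18126, 2026.

\bibitem{Harris} D.~G. Harris, ``Derandomized concentration bounds for polynomials, and hypergraph maximal independent set,'' \emph{ACM Trans. Algorithms}, vol.~15, no.~3, 2019.

\bibitem{CL} C.~G. Cassandras and S.~Lafortune, \emph{Introduction to Discrete Event Systems}, 2nd~ed. Springer, 2008.

\bibitem{AB} S.~Arora and B.~Barak, \emph{Computational Complexity: A Modern Approach}. Cambridge University Press, 2009.

\bibitem{KW} R.~M. Karp and A.~Wigderson, ``A fast parallel algorithm for the maximal independent set problem,'' \emph{J. ACM}, vol.~32, no.~4, 1985.

\bibitem{KR} R.~M. Karp and V.~Ramachandran, ``Parallel algorithms for shared-memory machines,'' in \emph{Handbook of Theoretical Computer Science}, vol.~A. Elsevier, 1990.

\bibitem{Travers} S.~Travers, ``The complexity of membership problems for circuits over sets of integers,'' \emph{Theoret. Comput. Sci.}, vol.~369, 2006.

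\bibitem{FO} T.~Fife and J.~Oxley, ``Laminar matroids,'' \emph{European J. Combin.}, vol.~62, 2017.

\bibitem{Ibarra} O.~H. Ibarra, ``The unsolvability of the equivalence problem for $\eps$-free NGSM's with unary input (output) alphabet and applications,'' \emph{SIAM J. Comput.}, vol.~7, no.~4, 1978.

\bibitem{Selman} A.~L. Selman, ``P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP,'' \emph{Math. Systems Theory}, vol.~13, 1979.
\end{thebibliography}

\end{document}
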